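# Quasistationary distributions of linear-flow PDMPs: traps, nonexistence, and condensation in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a piecewise deterministic Markov process with finitely many nonzero constant velocities, killed on leaving a bounded domain, converges exponentially to a quasistationary distribution (QSD). We assume that the velocities positively span space, that the switching graph is strongly connected, and that the rates on its edges are bounded above and below. The obstruction is a *trap*, a set of velocities that can hold the process in a lower-dimensional slice. Without traps, convergence holds in every domain. If there is a trap and the rates are constant, some domain has no QSD at all. For constant rates in smooth strictly convex domains, convergence always holds in dimension at most three. In every higher dimension we give an example, in an ellipsoid, whose unique QSD puts nearly all its mass on a line segment.

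## 1. Introduction

Simulations in molecular dynamics and statistics often spend most of their time in a few regions of state space. Parallel Replica Dynamics (ParRep) [13] shortens these sojourns by running many copies of the process at once. Its justification rests on the quasistationary distribution (QSD), the local equilibrium of a process conditioned to stay in a region [10]. Aristoff [1] extended ParRep to piecewise deterministic Markov processes (PDMPs), with particular attention to those that move in straight lines at finitely many velocities. This class contains the Zig-Zag process [3] and a cyclic sampler studied in [1].

The algorithms of [1] assume that the QSD exists, is unique, and attracts the conditioned process. Section 8 of [1] asserts that exponential convergence holds in every bounded connected open set once all switching rates are bounded above and below. It refers to Champagnat and Villemonais [4], whose theorem concerns directions drawn from a density on the circle. This article asks what happens when there are only finitely many directions. The answer is different, because such a process can stay for a long time on a line or a plane.

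We prove three things, all under the irreducibility and rate bounds of Assumption 3.1 below. First, we give a necessary and sufficient condition for exponential convergence in a given domain. Second, for constant rates, we characterize the processes that have a QSD in every domain. In particular the assertion in [1] is false: the four coordinate directions in the plane, with all rates equal to one, have no QSD in a certain smooth domain. Lastly, for constant rates in smooth strictly convex domains, we show that exponential convergence first fails in dimension four, where the QSD can condense on a segment.

Earlier work on such processes gives sufficient conditions. Benaïm, Champagnat, Oçafrain and Villemonais [2] treat degenerate Feller processes and compute the QSD of the one-dimensional telegraph process. The closest results are those of Tough [11], who treats absorbed PDMPs with finitely many velocities under additional hypotheses and obtains convergence in a stronger norm. Our Theorem 4.3(i) overlaps with that work. To our knowledge, the necessity of its hypothesis and the threshold in dimension are new.

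Two of our tools are borrowed. Splitting a transport semigroup into a smoothing part and a small part goes back to Jörgens [8]; for kernels see Hennion [7] and Villemonais [12]. Condensation caused by a convergent renewal integral is known from Kingman's selection–mutation model [9] and from nonlocal eigenvalue problems [5, 6]. In those models it is driven by a spatially varying fitness or killing rate. Here the rates are constant, and it comes from the shape of the domain.

Sections 2 and 3 fix notation and describe the processes. Section 4 introduces traps, Section 5 treats convex domains, and Section 6 draws conclusions for ParRep. The proofs are collected in Section 7.

## 2. Notation

A *domain* is a nonempty bounded connected open set. It is *strictly convex* if it is convex and its boundary contains no segment. A *slice* is the intersection of a domain with a translate of a linear subspace. Vectors *positively span* a subspace $S$ if their nonnegative combinations form exactly $S$.

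Sets and functions are Borel. Kernels act on functions to their right and on measures to their left. We write $\|\cdot\|$ for the supremum norm, the total variation norm, and the corresponding operator norm. Leb denotes Lebesgue measure, multiplied by counting measure on indices where appropriate. Positive constants $c,C$ may change from line to line.

## 3. PDMPs with linear flow

Fix nonzero velocities $v_i\in\mathbb R^d$, indexed by a set $I$ with $N$ elements. The process $Z(t)$ has generator
$$Lf(x,i)=v_i\cdot\nabla f(x,i)+\sum_{j\ne i}\lambda_j(x,i)\big(f(x,j)-f(x,i)\big).$$
The rates are measurable, and the total jump rate is at most $M$. We are given a directed *switching graph* on $I$ such that $\lambda_j(\cdot,i)=0$ unless $i\to j$ is an edge. The rates are *constant* if they do not depend on $x$.

**Assumption 3.1.** The switching graph is strongly connected, the velocities positively span $\mathbb R^d$, and $\lambda_j(x,i)\ge m>0$ whenever $i\to j$.

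Let $D$ be a domain, let $E=D\times I$, and let $T$ be the first time the position is outside $D$. Set
$$P_t(z,A)=\mathbb P_z(Z(t)\in A,\ T>t),\qquad \alpha=-\lim_{t\to\infty}t^{-1}\log\|P_t\|\in[0,\infty].$$
We call $\alpha$ the *decay rate*. By submultiplicativity, $\|P_t\|\ge e^{-\alpha t}$. A QSD with *rate* $a<\infty$ is a probability measure $\mu$ on $E$ with $\mu P_t=e^{-at}\mu$ for all $t$.

**Definition 3.2.** *Exponential convergence* holds in $D$ if $\alpha<\infty$ and there are a QSD $\mu$, a bounded function $h>0$, and $C,\gamma>0$ with
$$\|e^{\alpha t}P_t(z,\cdot)-h(z)\mu\|\le Ce^{-\gamma t}\qquad\text{for all }z\in E,\ t\ge0.$$

In that case $\mu$ is the only QSD. Moreover, for every initial law $\nu$,
$$\|\mathbb P_\nu(Z(t)\in\cdot\mid T>t)-\mu\|\le 2Ce^{-\gamma t}/\nu(h).$$

## 4. Traps

For $J\subseteq I$, let $P^J_t$ be the semigroup on $D\times J$ of the process that is also killed when its index leaves $J$. Let $\alpha_J$ be its decay rate.

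**Definition 4.1.** A *trap* is a nonempty set $J\subseteq I$ that induces a strongly connected subgraph and whose velocities positively span a proper subspace of $\mathbb R^d$. We write $\alpha_*$ for the minimum of $\alpha_J$ over all traps, with $\alpha_*=\infty$ if there are none.

While its index is in a trap, the process stays in one slice. Always $\alpha\le\alpha_*$. Equality means that, on the exponential scale, staying in a slice is as good a way to survive as any.

**Theorem 4.2 (Criterion).**

(i) If $\alpha<\alpha_*$, there is a QSD with rate $\alpha$. Assumption 3.1 is not needed for this.

(ii) Under Assumption 3.1, $\alpha<\infty$, and exponential convergence holds if and only if $\alpha<\alpha_*$.

Whether traps exist depends only on the velocities and the graph. For constant rates, this alone decides whether every domain has a QSD.

**Theorem 4.3 (Dichotomy).** Let Assumption 3.1 hold.

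(i) If there is no trap, exponential convergence holds in every domain.

(ii) If there is a trap and the rates are constant, there is a domain with no QSD and a domain with infinitely many.

The domains constructed for (ii) need not be smooth. The next result shows that boundary regularity does not rescue the assertion in [1].

**Theorem 4.4.** Let $d=2$, let the velocities be $\pm e_1,\pm e_2$, and let all rates equal $1$. There is a simply connected domain with $C^\infty$ boundary that has no QSD.

### 4.1. Examples

*Complete graphs.* By Carathéodory's theorem, a trap exists exactly when $0$ lies in the convex hull of at most $d$ velocities. This is the case in dimension $d\ge2$ whenever two velocities are opposite.

*The Zig-Zag process.* The velocities are $\{\pm1\}^d$, and each edge flips one coordinate. A trap would contain both signs of every coordinate. Being connected, it would contain an edge in every coordinate direction, and so would span $\mathbb R^d$. Hence there is no trap. Resampling the whole velocity at a positive rate makes the graph complete, and creates traps when $d\ge 2$.

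*The cyclic sampler of* [1]. The graph is a directed cycle, whose only strongly connected subsets are singletons and $I$. If the velocities span $\mathbb R^d$, there is no trap.

For the last two processes, with their original graphs, the rates may be allowed to vanish. Theorem 4.2(i) then shows that a QSD exists exactly when $\alpha<\infty$.

## 5. Convex domains

In a convex domain, slices near the most favourable one are almost as favourable. The process can exploit this by leaving a trap and returning to a nearby slice. For a smooth family of chords, missing the longest chord by $y\in\mathbb R^{d-1}$ raises the decay rate by about $|y|^2$. The total benefit of returning is therefore governed by $\int|y|^{-2}dy$ near the origin, which diverges exactly when $d\le3$. The next two theorems confirm that this is the threshold.

**Theorem 5.1.** Let Assumption 3.1 hold with constant rates, and let $D$ be strictly convex. Exponential convergence holds in each of the following cases:

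(a) $d\le3$ and $\partial D$ is $C^2$;

(b) the graph is complete and the set of velocities is invariant under $v\mapsto-v$.

The *sweep process* with parameter $b>0$ has velocities $\pm e_1,\dots,\pm e_d$. From $\pm e_j$ it reverses at rate $1$, and it switches to each of $e_{j+1}$ and $-e_{j+1}$ at rate $b/2$, with indices taken modulo $d$. It is a systematic scan of one-dimensional Zig-Zag moves for a flat potential, and it satisfies Assumption 3.1. Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$ and define
$$D_\delta=\{(4u/\pi)^2+|y|^2/\delta^2<1\},\qquad \Gamma=(D_\delta\cap\{y=0\})\times\{\pm e_1\}.$$

**Theorem 5.2 (Condensation).** Let $d\ge4$ and $b>0$. There is $C$ such that, for all small $\delta$, the sweep process in $D_\delta$ has the following properties.

(i) It has exactly one QSD $\mu$. The rate of $\mu$ is $1+b$, and $\mu(\Gamma)\ge1-C\delta$.

(ii) Started outside $\Gamma$, it almost surely never visits $\Gamma$.

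(iii) For every starting point $z$ with $x_2\ne0$,
$$\sum_{n\ge0}\big|\mathbb P_z(T>n+1\mid T>n)-e^{-(1+b)}\big|=\infty.$$

## 6. Consequences for ParRep

In a domain without a QSD, the trajectory fragments of [1] have no starting law to be drawn from.

In the setting of Theorem 5.2 the QSD exists, but conditioning on survival cannot produce it. From any start outside $\Gamma$, the conditioned law misses a set that carries almost all of $\mu$. Part (iii) shows that the failure is also visible in the escape time. The error in its law is not summable in the decorrelation time, let alone exponentially small.

These examples are not metastable, and for complete graphs this is unavoidable. Under Assumption 3.1, every trap is then left at rate at least $m$, so $\alpha_*\ge m$. By Theorem 4.2, **the assertion in [1] is correct, in any domain, if the velocities positively span and $\alpha<m$.** This condition says that escape is slower than the slowest switch.

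We do not study weak convergence in the condensed case, or uniqueness when rates may vanish. Nor do we classify the graphs that allow condensation in smooth convex domains when $d\ge4$.

## 7. Proofs

A *flight* is the motion between consecutive jumps. A path up to time $t$ is described by a word $(i_0,\dots,i_k)$ and holding times $s_0+\dots+s_k=t$. Its density with respect to Lebesgue measure on this simplex is the product of the $k$ jump rates used, multiplied by $\exp(-\int_0^t\text{total rate})$. This density is at most $M^k$. Under Assumption 3.1 it is at least $m^ke^{-Mt}$ for words that follow edges.

The arguments of Sections 7.1 and 7.2 allow additional killing, at a rate included in the bound $M$. They therefore apply to *restricted systems*. Such a system consists of a set $J$ whose velocities lie in a subspace $S$, moving in a domain of $S$, with jumps out of $J$ regarded as killing.

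### 7.1. Path decomposition

**Lemma 7.1.** If the velocities in $J$ do not affinely span $\mathbb R^d$, then $\alpha_J\ge\alpha_*$.

*Proof.* We use induction on $|J|$. Fix $0<s<\alpha_*$, and let $\tau_J$ be the killing time for $P^J$. It suffices to bound $\mathbb E_ze^{s\tau_J}$ uniformly in $z$. By induction, such a bound $C\ge1$ holds for all proper subsets of $J$.

If $J$ is not strongly connected, split it into nonempty sets $J_1,J_2$ with no edge from $J_2$ to $J_1$. The strong Markov property then gives the bound $C^2$.

If $J$ is strongly connected and its velocities positively span a subspace, that subspace is their affine hull. So $J$ is a trap, and there is nothing to prove.

In the remaining case, the cone generated by the velocities is not a subspace. There is then a linear functional that is nonnegative on all of them and vanishes only on a proper subset $J_0\subset J$. Since $D$ is bounded, the time $\sigma$ spent in $J\setminus J_0$ is at most a constant $\sigma_0$.

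Choose $\theta>s$ with $CM/(\theta-s)\le1/2$. Stop the process when it is killed or begins its $(n+1)$st flight in $J\setminus J_0$, and let $w_n$ be the supremum over starting points of $\mathbb Ee^{s\tau-\theta\sigma}$, where $\tau$ is the stopping time. A flight in $J\setminus J_0$ that ends in a jump contributes at most $M/(\theta-s)$. Thus
$$w_0\le C,\qquad w_{n+1}\le C\big(1+Mw_n/(\theta-s)\big),$$
so $w_n\le2C$. Fatou's lemma gives $\mathbb E_ze^{s\tau_J}\le2Ce^{\theta\sigma_0}$. ∎

**Lemma 7.2.** There are nonnegative kernels with $P_t=K_t+H_t$ such that $K_t(z,\cdot)\le C_t\,\mathrm{Leb}$ for all $z$, and $\|H_t\|\le C_se^{-st}$ for every $s<\alpha_*$.

*Proof.* Let $K_t$ collect the paths whose velocities affinely span $\mathbb R^d$. Lemma 7.1 bounds the remainder $H_t$.

In a spanning word with $k$ jumps, select $d+1$ flights with affinely independent velocities and fix the other holding times. The endpoint is an affine function of $d$ of the selected holding times, with Jacobian bounded away from zero. The word therefore contributes an endpoint density of at most $CM^kt^{k-d}/(k-d)!$. There are at most $N^k$ such words from a given start, and the sum over $k\ge d$ converges. ∎

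**Lemma 7.3.** Let Assumption 3.1 hold, and let $F\subset D$ be compact. For each sufficiently large $t$ there is $c>0$ such that
$$P_t(z,\cdot)\ge c\,\mathrm{Leb}|_{F\times I}\qquad\text{for all }z\in F\times I.$$

*Proof.* Enlarge $F$ so that it is connected. Choose $\eta>0$ such that the closed ball of radius $\eta$ about $0$ lies in the interior of $\operatorname{conv}\{v_i\}$.

Any indices $i,j$ are joined by a word containing every index. For this word, the displacement at time $s$ maps the simplex affinely onto $s\operatorname{conv}\{v_i\}$. The image of Lebesgue measure has a positive continuous density on the interior. Hence there is $s_1>0$ such that, for $s\le s_1$ and $x$ within $\eta s_1$ of $F$,
$$P_s((x,i),dx'\times\{j\})\ge c_s\,dx'\quad\text{on }\{|x'-x|<\eta s\}.$$

For all large $n$, any two points of $F$ are joined by a chain in $F$ with $n$ steps of length at most $\eta s_1/8$. Pass through balls of that radius around the points of the chain. This proves the claim for $t=ns$ with $s\in[s_1/2,s_1]$, which covers all large $t$. ∎

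In particular, under Assumption 3.1 we have $\alpha<\infty$, and every QSD dominates a positive multiple of Leb on each compact set.

### 7.2. The criterion

*Proof of Theorem 4.2(i).* Put $Q_t=e^{\alpha t}P_t$ and $Q=Q_1$. Then $Q$ has spectral radius $1$ on bounded functions. By Lemma 7.2, for a large integer $n$ we have $Q^n=K+H$, where $K(z,\cdot)\le C\,\mathrm{Leb}$ and $\|H\|<1$.

Each operator $KH^lK$ is compact. Indeed, a bounded sequence $f_k$ has a subsequence converging weak-$*$ in $L^\infty(\mathrm{Leb})$. Along it, $Kf_k$ and then $H^lKf_k$ converge pointwise and boundedly, hence in $L^1(\mathrm{Leb})$. Finally, $K$ maps $L^1$ boundedly into the bounded functions.

So $(K+H)^k$ differs from a compact operator by at most $\|H\|^k+k\|K\|\|H\|^{k-1}$ in norm. The essential spectral radius of $Q$ is therefore less than $1$. Its spectrum on the unit circle consists of finitely many eigenvalues of finite algebraic multiplicity, and the rest lies in a smaller disc.

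Since $Q$ is positive, $1$ is in its spectrum. If $p$ is the order of this pole, then
$$\Pi=\lim_{\zeta\downarrow1}(\zeta-1)^p(\zeta-Q)^{-1}$$
is a nonzero nonnegative kernel with $Q\Pi=\Pi Q=\Pi$. Choose $z$ with $\mu_0=\Pi(z,\cdot)\ne0$. The nonzero measure $\int_0^1\mu_0Q_s\,ds$ is invariant under every $Q_t$. Its normalization $\mu$ is a QSD with rate $\alpha$. ∎

*Proof of Theorem 4.2(ii).* Suppose $\alpha<\alpha_*$, and keep the notation above. Since $e^{\alpha n}\|H_n\|\to0$, the measure $\mu=\mu Q^n$ is absolutely continuous. By Lemma 7.3 it is equivalent to Leb.

The same bound on $H_n$ shows that an eigenfunction of $Q$ with eigenvalue of modulus one cannot vanish almost everywhere. Thus $h=\Pi1$ is positive everywhere, by Lemma 7.3. Normalize it so that $\mu(h)=1$.

Let $Qg=\zeta g$ with $|\zeta|=1$ and $g\ne0$. Then $|g|\le Q^n|g|$, and both sides have the same $\mu$-integral. So there is $z$ at which $|Q^ng(z)|=Q^n|g|(z)$ for all $n$. By Lemma 7.3, $g(z)\ne0$. Equality in the triangle inequality gives
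$$g=\zeta^n\frac{g(z)}{|g(z)|}\,|g|\qquad Q^n(z,\cdot)\text{-almost everywhere}.$$
Apply Lemma 7.3 at consecutive large times and on arbitrarily large compact sets. It follows that $\zeta=1$ and that $g$ has constant phase almost everywhere. In particular $\mu(g)\ne0$.

Applying this to $g-\mu(g)h$ shows that $g=\mu(g)h$. There is no Jordan block, since $(Q-1)g=h$ would give $\mu(h)=0$. Thus $Q^n\to h\otimes\mu$ geometrically in norm. Writing $Q_{n+s}=Q^nQ_s$ gives exponential convergence.

Conversely, suppose exponential convergence holds and $\alpha_J=\alpha$ for a trap $J$ spanning $S$. For large $t$, choose $z$ with $e^{\alpha t}P^J_t1(z)>1/2$. Let $\Sigma$ be the product of $J$ with the slice through $z$ parallel to $S$. Definition 3.2 gives $\mu(\Sigma)>0$.

Now start from a point $z'$ whose position is off this slice. A path ending in $\Sigma$ uses a velocity outside $S$ and a velocity in $S$. Its displacement orthogonal to $S$ is then a nonconstant affine function of the holding times, so it has no atoms. Hence $P_t(z',\Sigma)=0$ for all $t$. This forces $h(z')\mu(\Sigma)=0$, a contradiction. ∎

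Theorem 4.3(i) follows at once. We record one more consequence of Lemma 7.3.

**Lemma 7.4.** Let Assumption 3.1 hold, let $J$ be a trap, and let $F\subset D$ be compact. For some $t_0>0$,
$$\sum_{n\ge1}e^{\alpha nt_0}\int_{F\times J}P^J_{nt_0}(z,F\times J)\,dz<\infty.$$

*Proof.* Take $t_0$ from Lemma 7.3. Put $A=P^J_{t_0}$, extended by zero, and put $A'=P_{t_0}-A$ and $\Lambda=\mathrm{Leb}|_{F\times J}$. Each $A(z,\cdot)$ is singular, so $A'(z,\cdot)\ge c\Lambda$ for $z\in F\times J$.

For $0<\zeta<e^{\alpha t_0}$, let $W=\sum_n\zeta^nA^n$. The kernel
$$\sum_n\zeta^nP_{nt_0}=\sum_k(\zeta WA')^kW$$
is bounded, while $\Lambda(\zeta WA')\ge c\zeta\,(\Lambda W)(F\times J)\,\Lambda$. Therefore $c\zeta\,(\Lambda W)(F\times J)<1$. Now let $\zeta\uparrow e^{\alpha t_0}$. ∎

### 7.3. Constant rates

From now on the rates are constant and Assumption 3.1 holds. Consider a set $J$ whose velocities lie in a subspace $S$. For a convex domain $U\subset S$, write $A^U_t$ for the semigroup of the restricted system and $a(U)$ for its decay rate. This rate is invariant under translation of $U$ and nonincreasing under inclusion.

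**Lemma 7.5.** For $0<\theta<1$, $u\in U$, $i\in J$ and $F\subseteq U$,
$$A^{\theta U}_{\theta t}\big((\theta u,i),\theta F\times J\big)\ge e^{-2Mt(1-\theta)/\theta}\,A^U_t\big((u,i),F\times J\big)^{1/\theta}.\tag{7.1}$$
Consequently,
$$a(U)\le a(\theta U)\le\theta^{-2}\big(a(U)+2M(1-\theta)\big).\tag{7.2}$$
Also, $a(U)\to\infty$ uniformly as $\operatorname{diam}U\to0$.

*Proof.* Let $\mathcal A$ be the event whose probability appears on the right of (7.1), and let $k$ be the number of jumps by time $t$. Multiplying all holding times by $\theta$ shows that the left side is at least $\mathbb E[\theta^k1_{\mathcal A}]$. By Hölder's inequality,
$$\mathbb P(\mathcal A)\le\mathbb E[\theta^k1_{\mathcal A}]^\theta\;\mathbb E\big[\theta^{-k\theta/(1-\theta)}\big]^{1-\theta}.$$
Here $\theta^{-\theta/(1-\theta)}\le e$, and $\mathbb Ee^k\le e^{2Mt}$ by comparison with a Poisson variable. This proves (7.1). Taking $F=U$ gives (7.2).

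For the last claim, let $\epsilon=\operatorname{diam}U/\min_i|v_i|$. Survival for time $\epsilon$ requires a jump, so $\|A^U_\epsilon\|\le M\epsilon$. ∎

**Lemma 7.6.** If $D$ contains a translate of $\theta\overline U$ for every $\theta<1$, then every QSD in $D$ has rate at most $a(U)$.

*Proof.* Fix $\theta$, and suppose $x+\theta\overline U\subset D$. Choose $\eta>0$ smaller than the distance from this set to $\partial D$. Let $(u,i)\in\theta U\times J$. By translation invariance, every start within $\eta$ of $x+u$, with index $i$, survives until time $t$ with probability at least $A^{\theta U}_t1(u,i)$.

By Lemma 7.3, a QSD gives these starts mass at least $c$, uniformly in $u$ and $i$. If its rate is $a$, then $e^{-at}\ge c\|A^{\theta U}_t\|$, so $a\le a(\theta U)$. Let $\theta\uparrow1$ and use (7.2). ∎

The counterexamples rest on the following construction. Mark some edges of the graph. Let $R_t$ be the semigroup killed on leaving $D$ or at the first marked jump, and set
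$$B((x,i),\cdot)=\sum_{j:\ i\to j\text{ marked}}\lambda_j(i)\,\delta_{(x,j)},\qquad G_a=\int_0^\infty e^{at}R_t\,dt.$$

**Lemma 7.7.** Suppose $q=\|BG_{a_0}\|<1$, and let $0\le a\le a_0$. The map
$$\nu\longmapsto\mu=\nu\sum_{k\ge0}(BG_a)^k$$
is a bijection from the finite measures satisfying $\nu R_t=e^{-at}\nu$ for all $t$ onto those satisfying $\mu P_t=e^{-at}\mu$ for all $t$. We have $\mu\ge\nu$ and $\nu(E)\ge(1-q)\mu(E)$. Moreover, such a $\nu$ vanishes on every set $A$ for which $G_{a_0}(\cdot,A)$ is bounded.

*Proof.* Decomposing at the last marked jump gives $P_t=R_t+\int_0^tP_sBR_{t-s}\,ds$. If $\mu P_t=e^{-at}\mu$, then
$$\mu=e^{at}\mu R_t+\mu B\int_0^te^{as}R_s\,ds.\tag{7.3}$$
So $e^{at}\mu R_t$ decreases to $\nu=\mu-\mu BG_a$, and this limit satisfies $\nu R_t=e^{-at}\nu$. Solving for $\mu$ gives the series and the two inequalities.

Conversely, define $\mu$ from $\nu$ by the series. Then $\mu=\nu+\mu BG_a$, which implies (7.3). Both $e^{-at}\mu$ and $\mu P_t$ now solve
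$$\xi_t=\mu R_t+\int_0^t\xi_sBR_{t-s}\,ds,$$
so they agree by Gronwall's lemma.

Finally, $\nu G_a(A)=\int_0^\infty\nu(A)\,dt$ is finite only if $\nu(A)=0$. ∎

We also need the telegraph process, whose QSD is known [2].

**Lemma 7.8.** Let $J=\{\pm e_1\}$, with reversal rate $1$ and total jump rate $a_0$ from each of its two states.

(i) If $U$ is an interval of length $\ell<\pi/2$, then $\int_0^\infty e^{a_0t}A^U_t1\,dt\le\pi/(\pi/2-\ell)$.

(ii) If $U$ has length $\pi/2$, then $a(U)=a_0$ and the restricted system has a unique QSD.

*Proof.* For (i), take $U=(-\ell/2,\ell/2)$. The factor $e^{a_0t}$ cancels the exponential in the path density. The integral is therefore the minimal nonnegative solution of
$$g_+(u)=\int_u^{\ell/2}(1+g_-),\qquad g_-(u)=\int_{-\ell/2}^u(1+g_+).$$
One nonnegative solution is
$$g_\pm(u)=\frac{\sin(\pi/4\mp u)}{\sin(\pi/4-\ell/2)}-1,$$
and this gives the bound.

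For (ii), the densities $p_\pm(u)=\sin(\pi/4\pm u)$ on $(-\pi/4,\pi/4)$ satisfy $p_+'=p_-$ and $p_-'=-p_+$, and vanish at their inflow endpoints. They thus define a QSD with rate $a_0$. There are no traps in dimension one, so Theorem 4.2(ii) gives the rest. ∎

### 7.4. Nonexistence and condensation

*Proof of Theorem 4.3(ii).* Let $S$ have the smallest dimension among the subspaces spanned by traps, and put $J=\{i:v_i\in S\}$. Let $U_\rho$ be the ball of radius $\rho$ about $0$ in $S$.

The rate $a(U_\rho)$ is finite, by Lemma 7.3 applied to a trap contained in $J$ and spanning $S$. By Lemma 7.5 it is continuous and nonincreasing in $\rho$, and tends to infinity as $\rho\downarrow0$. Let $\rho_0$ be the smallest $\rho$ with $a(U_\rho)=a(U_1)$, and put $a_0=a(U_{\rho_0})$. Then
$$g(\rho)=\Big\|\int_0^\infty e^{a_0t}A^{U_\rho}_t\,dt\Big\|$$
is finite and nondecreasing on $(0,\rho_0)$.

Choose $\rho_k$ strictly increasing to $\rho_0$. Choose $1=s_1>s_2>\dots\to0$ with $\sum_ks_kg(\rho_{k+1})<\infty$. Define $r$ on $[0,1]$ by $r(0)=\rho_0$, $r(s_k)=\rho_k$ and linear interpolation. Then $r$ is continuous and strictly decreasing, and
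$$\kappa=\int_0^1g(r(s))\,ds<\infty.$$

Let $Y\subset S^\perp$ be an open ball of diameter $\delta$, and let $\Xi\subset\overline Y$ consist of one or two points. Define the domain
$$D=\big\{u+y:\ u\in S,\ y\in Y,\ |u|<r(\operatorname{dist}(y,\Xi)/\delta)\big\}.$$
Mark all edges that end outside $J$. Let $w>0$ be the smallest speed orthogonal to $S$ among indices outside $J$.

Start from $z\in D\times(I\setminus J)$. Under $R_t$, the process makes one flight, of duration at most $\delta/w$. It may then jump into $J$, after which it stays in one slice. Along the flight, the distance from $y$ to a given point of $\Xi$ is at least $w|t-t'|$ for some fixed $t'$. Hence
$$G_{a_0}1(z)\le e^{a_0\delta/w}\,\frac\delta w\,(1+4M\kappa).$$
So $q<1$ when $\delta$ is small.

By Lemma 7.6 every QSD has rate at most $a_0$, so it arises from a nonzero $\nu$ as in Lemma 7.7. The kernel $G_{a_0}$ gives bounded mass to $D\times(I\setminus J)$. It also gives bounded mass to $\{\operatorname{dist}(y,\Xi)>\epsilon\}\times J$ for each $\epsilon>0$. Thus $\nu$ is carried by the slices over $\Xi\cap Y$.

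If $\Xi$ is a single point of $\partial Y$, then $\nu=0$ and there is no QSD.

If $\Xi$ consists of two points of $Y$, both slices are copies of $U_{\rho_0}$. The restricted system has no trap, by the minimality of $S$. Theorem 4.2(i) therefore gives a QSD with rate $a_0$ on each slice. Lemma 7.7 turns these into two distinct QSDs in $D$ with the same rate. All their convex combinations are QSDs. ∎

*Proof of Theorem 4.4.* Choose smooth functions $\phi,\psi:[-1,1]\to[0,1]$ that equal $1$ near $\pm1$, with $\phi$ vanishing only at $1/2$ and $\psi$ vanishing only at $0$. Let
$$D_0=\big\{(u,y):\ |u|<1,\ -\psi(u)\sqrt{1-u^2}<y<\phi(u)\sqrt{1-u^2}\big\}.$$
This domain is simply connected. Its boundary is smooth, since it agrees with the unit circle near $(\pm1,0)$ and elsewhere consists of two disjoint smooth graphs.

Call a component of a horizontal slice a *chord*. A chord at height $y\le0$ avoids $u=0$, so its length is at most $1$. Since $\phi(u)\le C(u-1/2)^2$, a chord at height $y>0$ avoids $\{|u-1/2|\le c\sqrt y\}$. So, for a suitable $c$, every chord has length at most $3/2-c\sqrt{|y|}$. On the other hand, each closed subinterval of $(-1,1/2)$ lies in a chord at small positive height.

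Let $D$ be the image of $D_0$ under $(u,y)\mapsto(\pi u/3,\delta y)$. Its chords all have length less than $\pi/2$, and at most $\pi/2-c\sqrt{|y|/\delta}$. Their supremum is $\pi/2$. Take $J=\{\pm e_1\}$ and $a_0=3$, and mark all edges ending at $\pm e_2$.

A vertical flight lasts at most $2\delta$. By Lemma 7.8(i), for $z$ with vertical velocity,
$$G_31(z)\le e^{6\delta}\Big(2\delta+C\int_{-\delta}^\delta\sqrt{\delta/|y|}\,dy\Big)\le C\delta.$$
Hence $q<1$ for small $\delta$. Every QSD has rate at most $3$, by Lemmas 7.6 and 7.8(ii).

The corresponding measure $\nu$ in Lemma 7.7 vanishes on states with vertical velocity. It also vanishes on the union of the chords shorter than $\pi/2-\epsilon$, for each $\epsilon>0$. These sets exhaust $E$, so $\nu=0$ and there is no QSD. ∎

*Proof of Theorem 5.2.* Say that the process is in *phase* $j$ when its velocity is $\pm e_j$. Mark the edges from phase $1$ to phase $2$, and put $a_0=1+b$. The factor $e^{a_0t}$ cancels the exponential in the path density. A path thus has weight $1$ for each reversal and $b/2$ for each change of phase.

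In phase $1$, the chord through $y$ has length $\frac\pi2\sqrt{1-|y|^2/\delta^2}$. Lemma 7.8(i) gives
$$G_{a_0}1\le4\delta^2/|y|^2\quad\text{in phase }1.\tag{7.4}$$

In a phase $j\ge2$, chords have length at most $2\delta$, and we take $\delta\le1/4$. Within one sojourn in that phase, the flight that follows $l$ reversals starts with total weight at most $(2\delta)^l$. The weighted occupation measure of the sojourn therefore has density at most $2$ in $x_j$, and mass at most $4\delta$. The point at which the phase changes has weighted density at most $2b$ in $x_j$, and the other coordinates do not move.

Starting in phase $2$, the value of $y$ on arrival in phase $1$ thus has weighted density at most $(2b)^{d-1}$. For $z$ in phase $2$ we obtain
$$G_{a_0}1(z)\le\sum_{j=2}^d4\delta(4b\delta)^{j-2}+(2b)^{d-1}\int_{|y|<\delta}\frac{4\delta^2}{|y|^2}\,dy\le C\delta.\tag{7.5}$$
The integral is finite because $d-1\ge3$. So $q\le C\delta<1$ for small $\delta$.

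By Lemmas 7.6 and 7.8(ii), every QSD has rate at most $a_0$. The estimates above show that $G_{a_0}$ gives bounded mass to the phases $j\ge2$, and to $\{|y|>\epsilon\}$ in phase $1$. Hence the measure $\nu$ of Lemma 7.7 is carried by $\Gamma$. By Lemma 7.8(ii), there is exactly one such nonzero $\nu$ up to scaling, and its rate is $a_0$. Lemma 7.7 now gives (i).

To enter $\Gamma$ from outside, the process must switch from phase $d$ to phase $1$ at an instant when $x_d=0$. Each flight in phase $d$ contains at most one such instant, so this has probability zero. This proves (ii).

If $x_2\ne0$, then $G_{a_0}1(z)<\infty$. In phase $2$ this is (7.5). From any other phase, $x_2$ stays fixed until the first marked jump, and (7.4) applies. Summing over the number of marked jumps gives
$$\int_0^\infty e^{a_0t}\,\mathbb P_z(T>t)\,dt=\sum_{k\ge0}G_{a_0}(BG_{a_0})^k1(z)\le\frac{G_{a_0}1(z)}{1-q}<\infty.$$
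If the series in (iii) converged, then
$$e^{a_0n}\,\mathbb P_z(T>n)=\prod_{l<n}e^{a_0}\,\mathbb P_z(T>l+1\mid T>l)$$
would have a positive limit, since all its factors are positive. The integral would then diverge, which proves (iii). ∎

### 7.5. Convergence in convex domains

*Proof of Theorem 5.1.* Suppose exponential convergence fails. By Theorem 4.2, $\alpha=\alpha_*<\infty$. Choose a trap $J$ that is minimal under inclusion among those with $\alpha_J=\alpha_*$, and let $S$ be its span. Let $Y$ be the projection of $D$ on $S^\perp$, and put $D_y=\{u\in S:u+y\in D\}$.

*Step 1: there is $y_0\in Y$ with $a(D_{y_0})=\alpha_*$.* Every slice satisfies $a(D_y)\ge\alpha_*$. Choose $y_n$ with $\|A_n^{D_{y_n}}\|\ge\frac12e^{-\alpha_*n}$. Pass to a subsequence along which $y_n\to y_0\in\overline Y$.

If $y_0\in\partial Y$, strict convexity makes $\overline D\cap(y_0+S)$ a single point. The sets $D_{y_n}$ would then eventually lie in an arbitrarily small ball, contradicting the last claim of Lemma 7.5. So $y_0\in Y$.

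For each $\theta<1$, the sets $D_{y_n}$ eventually lie in a fixed translate of $\theta^{-1}D_{y_0}$. Hence $a(\theta^{-1}D_{y_0})\le\alpha_*$, and (7.2) gives the claim as $\theta\uparrow1$. If $\dim S=1$, monotonicity of $a$ allows us to take $D_{y_0}$ to be a longest chord, and we do so.

*Step 2: a lower bound on that slice.* The restricted system on $D_{y_0}$ satisfies Assumption 3.1 in $S$. Its traps are traps of the original process that are properly contained in $J$. By minimality, their decay rates exceed $\alpha_*$. Theorem 4.2(ii) therefore gives exponential convergence on the slice.

Let $F_0\subset D_{y_0}$ be a closed ball. By Lemma 7.3, the slice's QSD charges $F_0\times J$, and its eigenfunction $h$ is bounded below there. So, for large $t$,
$$A^{D_{y_0}}_t(z,F_0\times J)\ge ce^{-\alpha_*t}\qquad\text{for all }z\in F_0\times J.\tag{7.6}$$

*Step 3: nearby slices.* In case (a), let $S'=\mathbb R^d$. In case (b), let $S'=S+\mathbb Rv$ for some velocity $v\notin S$. Put
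$$J'=\{i:v_i\in S'\},\qquad D'=D\cap(y_0+S').$$
In both cases the restricted system $J'$ on $D'$ satisfies Assumption 3.1 and has $J$ as a trap. Its decay rate $\alpha'$ is at least $\alpha=\alpha_*$. The codimension $k=\dim S'-\dim S$ is $1$ or $2$.

Let $y$ range over a small ball about $y_0$ in $y_0+(S'\cap S^\perp)$. We claim that $D_y$ contains the image of $D_{y_0}$ under a map $\psi_y(u)=\theta_yu+u_y$, where $\psi_y$ tends to the identity as $y\to y_0$ and
$$1-C|y-y_0|^k\le\theta_y\le1.$$

For $k=1$, this follows by taking convex combinations of $y_0+D_{y_0}$ with a fixed point of $D'$ on the same side as $y$.

If $k=2$, we are in case (a) with $d=3$ and $\dim S=1$. A line through the interior of a convex domain crosses the boundary transversally. The endpoints of $D_y$ are therefore $C^2$ functions of $y$, and the length is maximal at $y_0$. We take $\psi_y$ to be the increasing affine map of $D_{y_0}$ onto $D_y$.

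*Step 4: the renewal sum diverges.* By (7.1) and (7.6), for large $t$ and $z\in\psi_y(F_0)\times J$,
$$A^{D_y}_t\big(z,\psi_y(F_0)\times J\big)\ge c\exp\big(-t(\alpha_*+C|y-y_0|^k)\big).$$
After shrinking the range of $y$, all the sets $y+\psi_y(F_0)$ lie in one compact set $F\subset D'$. Integrating over the $k$ transverse variables gives
$$\int_{F\times J}P^J_t(z,F\times J)\,dz\ \ge\ ce^{-\alpha_*t}\int_{\{y\in\mathbb R^k:\ |y|<\epsilon\}}e^{-Ct|y|^k}\,dy\ \ge\ \frac{c\,e^{-\alpha_*t}}{t},$$
where $dz$ refers to Lebesgue measure on $D'$. Since $\alpha'\ge\alpha_*$, the series of Lemma 7.4 for the system on $D'$ dominates a multiple of the harmonic series. This contradiction completes the proof. ∎
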